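# The memory cost of reading weakly dissipative quantum reservoirs in real time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum reservoir computing aims to process a data stream in real time with a small quantum system, although every readout disturbs that system. We determine the resulting memory cost, up to a factor of two, for generic gate-model reservoirs that mix two fixed $n$-qubit circuits with a rare reset of probability $\epsilon$. An emulator is any device that emits, at every step, a bounded output whose mean follows the reservoir signal to a fixed nontrivial accuracy for all input sequences. To leading order as $\epsilon\to0$ at fixed $n$, the smallest classical emulator has $(2^n-1)\log_2(1/\epsilon)$ bits, and the smallest quantum emulator has between one quarter and one half as many qubits. A single readout needs only $n$ qubits. Real-time operation therefore reduces an unbounded memory advantage to a factor between two and four, whatever encoding, measurement or feedback is used. For small enough error and large enough fixed output range, the limit of four extends to all such reservoirs whose dynamical group has semisimple identity component and whose classical cost is unbounded. The proof rests on a new information inequality for random sequences with a continuous symmetry.

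## I. Introduction

A quantum reservoir (QR) stores the recent history of an input sequence in the state of a driven quantum system [1]. Chen, Nurdin and Yamamoto [2] gave a version suited to noisy gate-model hardware, built from two untuned circuits and an occasional reset. Their proposal carries two hopes. One is to exploit the exponentially large quantum state space. The other is to produce outputs while the inputs arrive.

Measurement puts these hopes in tension. The experiments in [2] restart the device and replay the stored input for each output. A second scheme in [2] measures at every step, but it dephases the qubits and so implements a different input-output map. Later work has developed weak measurements [3], repeated indirect measurements [4], partial measurement with reset [5], and a general description of monitored reservoirs [6]. We ask what the best possible protocol can achieve. How large must any device be to deliver the signal of a given QR in real time?

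Related results cover parts of this question. With one readout per input word, a bounded quantum memory can replace an unbounded classical one [7, 8]. Montina studied the number of continuous variables in exact Markovian models of quantum dynamics [9]. For repeated use, a spin-$j$ reference frame survives about $j^2$ measurements in the rotationally invariant models of [10, 11], and covariant operations cannot broadcast asymmetry from a finite system [12, 13]. Dimension bounds are known for quantum clocks [14], and repeated requests can remove the quantum advantage in particular communication and streaming problems [15, 16]. Our device receives its input as classical data, need not be covariant, and need not contain a copy of the reservoir. We know of no earlier lower bound for such quantum emulators that grows with the memory time $1/\epsilon$.

Our main result is such a bound. Fix generic circuits on $n$ qubits, a nontrivial accuracy and a bounded output range. As the reset probability $\epsilon$ tends to zero, every real-time quantum emulator that works for all inputs needs at least $(\frac14-o(1))(2^n-1)\log_2(1/\epsilon)$ qubits. Twice this number suffices. We also find the classical cost to leading order, which is four times the bound. The main tool is an inequality for conditional mutual information, proved by the heat-flow method developed for Brascamp–Lieb inequalities [17, 18].

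Sections II and III define the reservoirs and the emulation problem. Section IV states the results, Sec. V constructs the emulators, and Sec. VI concludes. The lower bounds are proved in the Appendices.

## II. Quantum reservoirs

Let $d=2^n$ and $\sigma=(|0\rangle\langle0|)^{\otimes n}$. Fix unitaries $U_0,U_1$ and $0<\epsilon<1$. Given inputs $u_l\in[0,1]$, the gate-model QR of [2] starts at $\rho_0=\sigma$ and evolves by

$$
\rho_l=T(u_l)\rho_{l-1}=(1-\epsilon)\left(u_lU_0\rho_{l-1}U_0^\dagger+(1-u_l)U_1\rho_{l-1}U_1^\dagger\right)+\epsilon\sigma. \tag{1}
$$

Each step contracts trace distances by a factor $1-\epsilon$. We take the simplest output,

$$
M(u)_l=\operatorname{Tr}(Z\rho_l),
$$

where $Z$ is the Pauli operator on the first qubit.

The *dynamical group* $G$ is the closure in $PU(d)$ of the group generated by $U_0,U_1$. We call the circuits *generic* if $G=PU(d)$. This holds for an open set of pairs of full measure [19]. On $G$ define

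$$
f(g)=\operatorname{Tr}(Zg\sigma g^\dagger).
$$

Integrals over $G$ use Haar probability measure. Logarithms are natural unless a base is shown.

## III. Real-time information processing

**Definition 1 (Emulator).** A device of dimension $D$ has a memory $\mathbb C^D$ with a fixed initial state. On input $u_l$ it applies a quantum instrument that depends only on $u_l$, and emits the outcome $y_l\in[-W,W]$. It is a $(\delta,W)$-*emulator* if

$$
\left|\mathbb E[y_l]-M(u)_l\right|\le\delta
$$

for every input sequence and every $l\ge1$. It is *classical* if its memory is a set of $D$ states, and the next state and output are drawn from a law determined by the current state and input.

The memory includes everything carried between steps: reservoir copies, ancillas, clocks, and stored inputs or outcomes. Within a step, computation is unlimited and noiseless. The design may depend on $U_0,U_1$ and $\epsilon$.

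For fixed $\delta$ and $W$, let $D_{\rm qu}(\epsilon)\le D_{\rm cl}(\epsilon)$ be the least dimensions of a quantum and a classical emulator. For comparison, suppose that only one output is requested, at a time not announced in advance. The QR itself then succeeds with $n$ qubits. The classical cost remains $D_{\rm cl}$, since a classical state can be read without disturbance.

## IV. Memory cost of real-time readout

**Theorem 1 (Generic reservoirs).** *Fix $n\ge1$, generic circuits $U_0,U_1$, an accuracy $0<\delta<1$ and a range $W\ge1$. As $\epsilon\to0$,*

$$
\frac14-o(1)\le\frac{\log D_{\rm qu}(\epsilon)}{(2^n-1)\log(1/\epsilon)}\le\frac12+o(1),
\qquad
\frac{\log D_{\rm cl}(\epsilon)}{(2^n-1)\log(1/\epsilon)}\to1 .
$$

The range of $\delta$ is the largest possible, since the constant output zero has error at most one. The $o(1)$ terms depend on all the fixed data. Some restriction to small $\epsilon$ is necessary, because a register holding the last $O(\epsilon^{-1}\log(2/\delta))$ randomly rounded inputs is an emulator for every $n$.

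### A. Reservoirs with smaller dynamical groups

Call a real irreducible representation $\Theta$ of $G$ *visible* if $\int f(g)\Theta(g)\,dg\ne0$. For each visible representation, take the least dimension of the orbit of a nonzero vector. Let $m$ be the largest of these numbers, with $m=0$ if no representation is visible.

**Theorem 2 (Factor of four).** *Fix circuits for which the identity component of $G$ is semisimple or trivial. There are $\delta_0>0$ and $W_0<\infty$ such that, for fixed $0<\delta\le\delta_0$ and $W\ge W_0$, as $\epsilon\to0$,*

$$
\log D_{\rm cl}(\epsilon)=\left(\frac m2+o(1)\right)\log\frac1\epsilon,
\qquad
\log D_{\rm qu}(\epsilon)\ge\left(\frac m8-o(1)\right)\log\frac1\epsilon .
$$

*If $m=0$, then $D_{\rm cl}(\epsilon)$ is bounded.*

For Clifford circuits, $m=0$. If the circuits densely generate the parity-preserving free-fermion unitaries on $n\ge4$ qubits, only the adjoint representation of $SO(2n)$ is visible, and $m=4n-4$.

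### B. Origin of the quantum lower bound

Suitable input words apply random elements of $G$ to the reservoir. Viewed in the frame that moves with these rotations, the outputs in a time interval define a direction. An accurate emulator must sustain this direction for about $1/\epsilon$ steps.

In the spirit of the Mermin–Wagner theorem [20], such long-range order is costly in one dimension. Appendix C shows that intervals with nearly equal directions must share a definite amount of conditional mutual information. Appendix D shows that the contributions of different time scales add, giving $m/8$ per unit of logarithmic time. All of this information passes through the memory. The argument uses quantum mechanics only to bound the correlation that a $D$-dimensional system can carry between past and future outputs.

### C. Hardware noise and single-run accuracy

The lower bounds remain valid if each step of Eq. (1) is followed by a channel within $O(\epsilon)$ of the identity in diamond norm; see the proof of Lemma 2.

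They also apply to a device with unbounded outputs that is accurate in a single run, meaning $\mathbb E|y_l-M(u)_l|\le\delta$ for all $u$ and $l$. Clipping its outputs gives a $(\delta,1)$-emulator. At one requested time, the same accuracy needs only $\lceil\delta^{-2}\rceil$ copies of the QR. Our upper bounds concern the mean criterion of Definition 1.

## V. Realization of the emulators

We give a quantum and a classical scheme. Together they prove the upper bounds in Theorems 1 and 2.

The quantum scheme adapts the weak readout of [3, 10]. Its memory is the symmetric subspace of $N$ copies of $\mathbb C^d$, which has dimension at most $(N+1)^{d-1}$. Start in $\sigma^{\otimes N}$. On input $u$, apply $U_0^{\otimes N}$, apply $U_1^{\otimes N}$, or reset all copies, with respective probabilities $(1-\epsilon)u$, $(1-\epsilon)(1-u)$ and $\epsilon$. Then measure the average $\bar Z$ of $Z$ over the copies, with Kraus operators

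$$
(2\pi h^2)^{-1/4}\exp\left(-(y-\bar Z)^2/4h^2\right),\qquad y\in\mathbb R.
$$

Output $y$ clipped to $[-1,1]$. Its mean differs from $\langle\bar Z\rangle$ by at most $h$.

Averaged over outcomes, this measurement is conjugation by $e^{i\varphi\bar Z}$, where $\varphi$ is a centered Gaussian of variance $1/(4h^2)$. On one copy it acts as a phase flip with probability at most $1/(4h^2N^2)$. By contraction, the one-copy state before each measurement is within $1/(2h^2N^2\epsilon)$ of $\rho_l$ in trace norm. Taking $h=\delta/2$ and $N=\lceil2\delta^{-3/2}\epsilon^{-1/2}\rceil$ gives a $(\delta,1)$-emulator. Hence $D_{\rm qu}=O(\epsilon^{-(d-1)/2})$.

The classical scheme uses the quadratic accuracy of polytope approximation [21]. Let $\Theta$ be a nontrivial real irreducible representation, $\mathcal O$ a nonzero orbit of dimension $m'$, and $\mathcal K$ its convex hull. Every nonzero linear functional has mean zero on $\mathcal O$ and does not vanish identically there. Thus $\mathcal K$ contains a ball about the origin.

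Take an $h$-net of $\mathcal O$ with $O(h^{-m'})$ points. A unit linear functional has zero derivative along $\mathcal O$ at its maximum, so its maximum over the net is smaller by only $O(h^2)$. If $h$ is a small multiple of $\sqrt{\delta\epsilon}$, the convex hull of the net therefore contains $(1-\delta\epsilon)\mathcal K$.

Given $v\in\mathcal K$, start a Markov chain on the net with mean $(1-\delta)v$. From state $s$, on input $u$, jump to a random net point with mean

$$
(1-\epsilon)\left(u\Theta(U_0)+(1-u)\Theta(U_1)\right)s+\epsilon(1-\delta)v\ \in\ (1-\delta\epsilon)\mathcal K .
$$

The chain has $O(\epsilon^{-m'/2})$ states. Its mean is $1-\delta$ times the solution of Eq. (1) in the representation $\Theta$, with $v$ in place of $\sigma$.

For Theorem 1, use the traceless Hermitian matrices, $v=\sigma-I/d$, and the orbit of $v$, which has dimension $2(d-1)$. The output $\operatorname{Tr}(Zs)$ lies in $[-1,1]$ and has mean $(1-\delta)M(u)_l$.

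For Theorem 2, split the Hermitian matrices into irreducible summands. The summands of any invisible type contribute zero in total to $f$, and hence to $M$, which is an average of values of $f$. In each nontrivial visible summand, scale an orbit of least dimension until its hull contains the component of $\sigma$, and use the chain above. Trivial summands contribute constants. Choose one visible summand uniformly at the start, and multiply its output by the number of such summands. This gives mean $(1-\delta)M(u)_l$ with $O(\epsilon^{-m/2})$ states and a range $W_0$ independent of $\delta$ and $\epsilon$.

## VI. Conclusion

For a fixed generic reservoir with rare resets, one readout needs $n$ qubits, whereas real-time emulation needs of order $2^n\log(1/\epsilon)$ qubits. Quantum memory still helps in real time, but to leading order it saves a factor between two and four. No improvement in measurement or feedback can remove this limit.

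We have not determined the exact quantum constant between $1/4$ and $1/2$. Our bounds are asymptotic and concern accuracy on all inputs, the standard used in [2]. They leave room for a larger advantage when outputs are requested rarely, when inputs are restricted, or when $n$ grows together with $1/\epsilon$.

## Appendix A: Reduction to tracking random rotations

Let $\Theta$ be an orthogonal representation of a compact Lie group $G$ on a finite-dimensional real space $\mathcal V$. Fix unit vectors $v,w$, a number $0<\beta<1$, and put $\chi(g)=\langle w,\Theta(g)v\rangle$.

**Definition 2 (Tracker).** A *tracker* of length $K$ receives independent Haar elements $V_1,\dots,V_K$. In round $t$ it applies to its $D$-dimensional memory an instrument depending measurably on $V_t$, and emits $y_t=\pm1$. With $g_t=V_t\cdots V_1$, it satisfies $\mathbb E[y_t\chi(g_t)]\ge\beta$ for $1\le t\le K$.

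**Theorem 3 (Tracking).** *Suppose that every nonzero orbit in $\mathcal V$ has dimension at least $m\ge1$. For fixed $\Theta,v,w,\beta$, as $K\to\infty$:*

*(a) every classical tracker has $D\ge cK^{m/2}$, for a constant $c>0$;*

*(b) every quantum tracker has $\log D\ge(m/8-o(1))\log K$.*

Part (a) is proved in Appendix B and part (b) in Appendices C and D. Here we deduce the main theorems. Let $G$ be the dynamical group, with nontrivial semisimple identity component and a bi-invariant metric.

**Lemma 1.** *For small $\eta$, every element of $G$ is within $\eta$ of a nonempty product of $O(\log^3(1/\eta))$ factors $U_0,U_1$.*

*Proof.* Let $\mathcal A$ average a function over left translations by $1,U_0,U_1$. Varjú [22, Corollary 7] proves, for such groups and generators, that

$$
\|\mathcal A\varphi\|_2\le1-c\log^{-2}(\|\varphi\|_{\rm Lip}+2)
$$

whenever $\varphi$ is Lipschitz, $\int\varphi=0$ and $\|\varphi\|_2=1$. Take $\varphi(g)=(\eta/2-\operatorname{dist}(g,1))_+$, with mean $\bar\varphi$. Averaging does not increase Lipschitz norms. For any fixed $C$, iteration therefore gives $\|\mathcal A^l\varphi-\bar\varphi\|_2<\eta^C$ with $l=O(\log^3(1/\eta))$.

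Both $\bar\varphi$ and the volume of an $\eta/2$-ball exceed a fixed power of $\eta$. For large $C$, then, $\mathcal A^l\varphi$ cannot vanish on such a ball, so products of at most $l$ factors are $\eta$-dense. Multiplying them by $U_0$ makes them nonempty. ∎

**Lemma 2.** *Suppose that $\int f\chi>\delta\int|\chi|$. For small $\epsilon$, every $(\delta,W)$-emulator yields a tracker with the same memory, with length $K=\lfloor\epsilon^{-1}\log^{-4}(1/\epsilon)\rfloor$, and with $\beta$ independent of $\epsilon$.*

*Proof.* Inputs $1$ and $0$ select $U_0$ and $U_1$. On receiving $V_t$, feed the emulator the first word, in a fixed ordering, supplied by Lemma 1 with $\eta=\epsilon$. If its last output is $y$, emit a random sign with mean $y/W$.

During $K$ rounds the compilation error is at most $K\epsilon=o(1)$. The probability of any reset is $O(\epsilon K\log^3(1/\epsilon))=o(1)$, and the same bound covers additional noise of strength $O(\epsilon)$ per step. Hence

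$$
\left|W\,\mathbb E[y_t\mid V_1,\dots,V_t]-f(g_t)\right|\le\delta+o(1)
$$

uniformly. Since $g_t$ is Haar distributed, we may take $\beta=(\int f\chi-\delta\int|\chi|)/(2W)$. ∎

*Proof of Theorem 2.* Section V gives the upper bound and settles $m=0$. Otherwise take a visible representation attaining $m$, and unit vectors with $\int f\chi>0$. Set $\delta_0=\frac12\int f\chi$. Since $|\chi|\le1$, Lemma 2 and Theorem 3 give both lower bounds. ∎

*Proof of Theorem 1.* It remains to find a suitable $\chi$ for each $\delta<1$. Regard $f$ as a function on the pure states $\mathbb{CP}^{d-1}$, a manifold of dimension $m=2(d-1)$. It attains both values $\pm1$. A difference of two narrow probability densities near these points gives a continuous $\chi$ with

$$
\int\chi=0,\qquad\int f\chi>\delta\int|\chi|.
$$

By the Stone–Weierstrass theorem we may take $\chi$ polynomial in the entries of the density matrix.

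Let $\mathcal V$ consist of the real polynomial functions of mean zero and at most that degree, with the $L^2$ inner product and the natural action. Let $v$ represent evaluation at $\sigma$ and let $w=\chi$. After normalization, $\langle w,\Theta(g)v\rangle$ is a positive multiple of $\chi(g\sigma g^\dagger)$.

We check the orbit dimensions. A nonzero $F\in\mathcal V$ has a nonzero gradient $\xi$ at some point $p$. The group $PU(d)$ is transitive on tangent vectors of a given length, so $\dim(G\xi)=2m-1$. The stabilizer $H$ of $F$ preserves the gradient field and the level sets, so $\dim(H\xi)=\dim(Hp)\le m-1$. Since $H_\xi\subseteq G_\xi$,

$$
\dim G-\dim H\ge\dim(G\xi)-\dim(H\xi)\ge m .
$$

Lemma 2 and Theorem 3 now give the lower bounds. ∎

## Appendix B: Classical trackers

There is a constant $C$ such that, for Haar $V$, all $z\ne0$, all $z'$ and all $h>0$,

$$
\Pr\left(|\Theta(V)z-z'|\le h|z|\right)\le Ch^m. \tag{2}
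$$

To see this, take $|z|=1$. Near any pair $(g_0,z_0)$, choose coordinates on $G$ in which the derivative of $g\mapsto\Theta(g)z_0$ is injective along the first $m$ coordinates. On a small coordinate cube, and for $z$ near $z_0$, the map is uniformly bi-Lipschitz along those coordinates. Fubini's theorem gives the bound on that cube. Finitely many such neighborhoods cover the product of $G$ and the unit sphere.

*Proof of Theorem 3(a).* Let $s_t$ be the state after round $t$, and let $\hat v_t=\mathbb E[\Theta(g_t)v\mid s_t]$. The Markov property gives

$$
\mathbb E[\Theta(g_{t+1})v\mid s_t,V_{t+1},s_{t+1},y_{t+1}]=\Theta(V_{t+1})\hat v_t .
$$

Consequently,

$$
\mathbb E|\hat v_t|^2-\mathbb E|\hat v_{t+1}|^2=\mathbb E|\Theta(V_{t+1})\hat v_t-\hat v_{t+1}|^2 .
$$

The vector $\hat v_{t+1}$ takes at most $D$ values. With $h=(2CD)^{-1/m}$, Eq. (2) and a union bound show that the right side is at least $\frac12h^2\,\mathbb E|\hat v_t|^2$. Therefore

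$$
\beta\le\mathbb E\left[y_K\langle w,\Theta(V_K)\hat v_{K-1}\rangle\right]\le\left(\mathbb E|\hat v_{K-1}|^2\right)^{1/2}\le e^{-(K-1)h^2/4}.
$$

Thus $h^2=O(1/K)$, as required. ∎

## Appendix C: An information inequality under continuous symmetry

Assume the hypothesis of Theorem 3. A *register* is a random finite list $X=((x_t,y_t))_{t=1}^L$ with $x_t\in G$ and $y_t=\pm1$. Write $Xg$ for the list obtained by replacing every $x_t$ by $x_tg$. Its *order parameter* is

$$
z(X)=\frac1L\sum_{t=1}^Ly_t\,\Theta(x_t)^{-1}w .
$$

Then $|z(X)|\le1$ and $z(Xg)=\Theta(g)^{-1}z(X)$.

Call a tuple of registers *symmetric* if its law has a bounded density with respect to the uniform probability measure, and is unchanged when all registers are multiplied by the same fixed $g$. Entropies are taken relative to the uniform measure and are finite.

Let $k=2r+1\ge3$, with indices read modulo $k$. For registers $X_1,\dots,X_k$ put

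$$
A_i=(X_{i+1},\dots,X_{i+r}),\qquad C_i=(X_{i-r},\dots,X_{i-1}),
$$

$$
\Sigma(X)=\frac1k\sum_{i=1}^kI(A_i:C_i\mid X_i). \tag{3}
$$

We show that a particular correlated noise can only decrease $\Sigma$. We then show that, after a little of this noise, nearly equal order parameters force $\Sigma$ to be large.

### 1. The monotonicity property

Let $\mathsf S e_j=e_{j+1}$ be the cyclic shift on $\mathbb R^k$. Let $Q$ be the positive square root of $(\mathsf S-1)^{\top}(\mathsf S-1)$. It is circulant, with eigenvalues $2\sin(\pi j/k)$ for $0\le j<k$. Let $\Gamma$ equal $Q^{-1}$ on the space $\mathcal E$ of vectors with coordinate sum zero, and the identity on constant vectors.

Choose an orthonormal basis $(\xi^\alpha)$ of the Lie algebra for an Ad-invariant inner product. Let $\partial_i^\alpha$ be the derivative along right multiplication of the $i$th factor by $e^{t\xi^\alpha}$. Let $b(s)=(b_1(s),\dots,b_k(s))$ be the Brownian motion on $G^k$, started at the identity and independent of all other variables, with generator

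$$
\mathcal L=\frac12\sum_{\alpha,i,j}\Gamma_{ij}\,\partial_i^\alpha\partial_j^\alpha .
$$

Set $X_i(s)=X_ib_i(s)$.

**Lemma 3.** *If $(X_1,\dots,X_k)$ is symmetric, then $\Sigma(X(s))\le\Sigma(X)$ for all $s>0$.*

*Proof.* We first establish a projection identity. Give $\mathcal E$ the inner product $\langle x,x'\rangle_\Gamma=x^\top\Gamma x'$. For a set $S$ of indices, let $\mathcal E_S$ consist of the vectors in $\mathcal E$ supported on $S$, and let $\Pi_S$ be the orthogonal projection onto it. For $S_i=\{i,\dots,i+r\}$ we claim that

$$
\bar\Pi:=\frac1k\sum_i\Pi_{S_i}=\frac12 . \tag{4}
$$

The circulant map $O=Q\,\mathsf S^{r+1}(\mathsf S-1)^{-1}$ on $\mathcal E$ has eigenvalues of modulus one, so it is an isometry. It sends $e_{j+1}-e_j$ to $Qe_{j+r+1}$. Thus it maps $\mathcal E_{S_i}$ onto the span of the vectors $Qe_j$ with $j\notin S_i$. Since $\langle Qe_j,x\rangle_\Gamma=x_j$, this span is orthogonal to $\mathcal E_{S_i}$. Both spaces have dimension $r$ and $\dim\mathcal E=2r$, so $O\Pi_{S_i}O^{-1}=1-\Pi_{S_i}$. But $\bar\Pi$ commutes with $\mathsf S$, and hence with $O$. This gives $\bar\Pi=1-\bar\Pi$.

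Now let $p$ be the density of $X$. We may assume that $p$ is bounded away from zero, by mixing it with the uniform density and passing to the limit by bounded convergence. The density $p_s$ of $X(s)$ is obtained by convolution with a smooth heat kernel. For $s>0$ it has bounded derivatives along the $\partial_i^\alpha$ and satisfies $\partial_sp_s=\mathcal Lp_s$. It is symmetric, because Ad-invariance makes $\mathcal L$ commute with simultaneous right multiplication.

Let $p_{s,S}$ be the marginal density on $S$ and $H_s(S)$ its entropy. Define the score $\omega_S^\alpha\in\mathbb R^k$ to have entries $\partial_i^\alpha\log p_{s,S}$, and write $\omega^\alpha$ when $S$ is the full index set. By symmetry its entries sum to zero, so $\omega_S^\alpha\in\mathcal E_S$. In particular, the score of a single register vanishes. Integration by parts gives

$$
\frac{d}{ds}H_s(S)=\frac12\sum_\alpha\mathbb E|\omega_S^\alpha|_\Gamma^2,
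\qquad
\omega_S^\alpha=\mathbb E[\omega^\alpha\mid X_S(s)].
$$

In the second identity, the entries outside $S$ vanish because a derivative integrates to zero. Apply $\Pi_S$ to that identity and use Jensen's inequality to obtain

$$
\mathbb E|\omega_S^\alpha|_\Gamma^2\le\mathbb E|\Pi_S\omega^\alpha|_\Gamma^2 .
$$

Expanding Eq. (3),

$$
\Sigma(X(s))=\frac2k\sum_iH_s(S_i)-\frac1k\sum_iH_s(\{i\})-H_s(\{1,\dots,k\}).
$$

Its derivative is therefore at most

$$
\frac12\sum_\alpha\mathbb E\left\langle\omega^\alpha,(2\bar\Pi-1)\omega^\alpha\right\rangle_\Gamma=0 .
$$

Finally, the densities $p_s$ are uniformly bounded and converge to $p$ in $L^1$ as $s\to0$, so the entropies converge. ∎

### 2. The Gaussian value

Let $\phi\in\mathbb R^k$ be a centered Gaussian vector with covariance $\Gamma$. Define

$$
\gamma_k=I\left((\phi_j-\phi_0)_{j=1}^r:(\phi_{-j}-\phi_0)_{j=1}^r\right).
$$

**Lemma 4.** *We have $\gamma_k>0$ and $\gamma_k\ge\frac14\log k-O(1)$.*

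*Proof.* The increments $\phi_{j+1}-\phi_j$ have covariance $Q$. Let $\mathcal D_p$ be the determinant of its leading $p\times p$ block, with $\mathcal D_0=1$. The two lists in $\gamma_k$ are equivalent to adjacent groups of $r$ increments, so

$$
2\gamma_k=2\log\mathcal D_r-\log\mathcal D_{2r}.
$$

Summing the finite Fourier series for $Q$ gives

$$
Q_{jl}=c(j-l+\tfrac12)-c(j-l-\tfrac12),\qquad c(x)=\tfrac1k\cot(\pi x/k).
$$

By subtracting consecutive rows, $\mathcal D_p$ equals the determinant of the matrix with rows $\big(1,(c(j-l+\frac12))_{l=1}^p\big)$, for $0\le j\le p$. Put $a_j=e^{2\pi i(j+1/2)/k}$ and $b_l=e^{2\pi il/k}$. Then $k\,c(j-l+\frac12)=i+2ib_l/(a_j-b_l)$. Cauchy's determinant formula, with one node at infinity, yields

$$
\mathcal D_p=\left(\frac2k\right)^p\frac{\prod_{j<j'}|a_j-a_{j'}|\prod_{l<l'}|b_l-b_{l'}|}{\prod_{j,l}|a_j-b_l|},\qquad p\le 2r.
$$

Writing $[x]=2\sin(\pi x/k)$, we obtain for $1\le p<2r$

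$$
\frac{\mathcal D_{p+1}\mathcal D_{p-1}}{\mathcal D_p^2}=\frac{[p][p+1]}{[p+\frac12]^2}=1-\lambda_p^2,
\qquad
\lambda_p=\frac{[\frac12]}{[p+\frac12]}\ge\frac1{2p+1}.
$$

Also $\lambda_p=\lambda_{2r-p}$. Summing second differences gives

$$
2\gamma_k=-\sum_{p=1}^{2r-1}\min(p,2r-p)\log(1-\lambda_p^2)\ge2\sum_{p=1}^{r-1}\frac p{(2p+1)^2}.
$$

The middle expression is positive, and the last is $\frac12\log k-O(1)$. ∎

### 3. Registers with nearly equal order parameters

**Lemma 5.** *For $0<a,\eta<1$ there is $\Delta>0$, depending only on $\Theta,k,a,\eta$, with the following property. Suppose that $(X_1,\dots,X_k)$ is symmetric, and that a random vector $z_*$ satisfies*

$$
|z_*|\ge a\ \text{almost surely},\qquad\mathbb E\sum_j|z(X_j)-z_*|^2\le\Delta .
$$

*Then $\Sigma(X)\ge(1-\eta)m\gamma_k$.*

*Proof.* Fix $i$. Let $\Phi_j=\sum_\alpha\phi_j^\alpha\xi^\alpha$, where the $\phi^\alpha$ are independent copies of $\phi$. Write $\dot\Theta$ for the derivative of $\Theta$ at the identity. For $\zeta\in\mathcal V$, let $\mathcal N_\zeta$ be the law of

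$$
\left(\dot\Theta(\Phi_i-\Phi_j)\zeta\right)_{j\ne i}.
$$

If $\zeta\ne0$, the map $\xi\mapsto\dot\Theta(\xi)\zeta$ has rank at least $m$. Using an orthonormal basis of the orthogonal complement of its kernel, the displayed tuple is equivalent to at least $m$ independent copies of $(\phi_i-\phi_j)_{j\ne i}$. Its coordinates belonging to $A_i$ and to $C_i$ therefore have mutual information at least $m\gamma_k$.

Mutual information is lower semicontinuous under weak convergence [23], and $\{\mathcal N_\zeta:a/2\le|\zeta|\le1\}$ is compact. Hence there is $\theta>0$ such that every law within bounded-Lipschitz distance $2\theta$ of this set has mutual information at least $(1-\eta/2)m\gamma_k$.

Now put $\zeta=z(X_i(s))$ and $Y_j=s^{-1/2}(z(X_j(s))-\zeta)$. Abbreviating $b_j(s)$ to $b_j$, we have

$$
Y_j=s^{-1/2}\left(\Theta(b_j^{-1}b_i)-1\right)\zeta+s^{-1/2}\,\Theta(b_j)^{-1}\left(z(X_j)-z(X_i)\right). \tag{5}
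$$

The law of $X_i$ is invariant, so $X_i(s)$ is independent of the whole tuple $b(s)$. Conditioning on $X_i(s)$ thus fixes $\zeta$ and leaves the law of $b(s)$ unchanged.

As $s\to0$, the matrices $s^{-1/2}(\Theta(b_j^{-1}b_i)-1)$ converge jointly in law to $\dot\Theta(\Phi_i-\Phi_j)$. Choose $s$ so that the joint law of the first terms in Eq. (5) is within $\theta$ of $\mathcal N_\zeta$, uniformly for $|\zeta|\le1$. This choice does not depend on the registers.

The tuple of second terms has mean square norm at most $4k\Delta/s$. By Markov's inequality, its conditional mean norm exceeds $\theta$ with probability at most $\theta^{-1}\sqrt{4k\Delta/s}$. Also $\Pr(|\zeta|<a/2)\le4\Delta/a^2$. Choose $\Delta$ so that these probabilities sum to at most $\eta/2$. Outside these two events, the conditional law of $Y$ is within $2\theta$ of the compact set above. Data processing gives

$$
I(A_i(s):C_i(s)\mid X_i(s))\ge(1-\eta/2)^2m\gamma_k\ge(1-\eta)m\gamma_k .
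$$

The same $s$ and $\Delta$ work for every $i$, since $\Gamma$ is circulant. Average over $i$ and apply Lemma 3. ∎

## Appendix D: Quantum trackers

### 1. The record

Draw independent Haar elements $x_0,\dots,x_K$, and give the tracker the inputs $V_t=x_tx_{t-1}^{-1}$. These are independent and Haar distributed, and $g_t=x_tx_0^{-1}$. The *record* is $R_t=(x_t,y_t)$ for $1\le t\le K$.

The record is symmetric: its density is at most $2^K$, and a common right multiplication leaves every $V_t$ unchanged. Moreover,

$$
\mathbb E|z(R)|\ge\mathbb E\langle z(R),\Theta(x_0)^{-1}v\rangle=\frac1K\sum_t\mathbb E[y_t\chi(g_t)]\ge\beta . \tag{6}
$$

**Lemma 6.** *Condition the record on any event of probability $p>0$. Under the conditional law, $I(R_{\le c}:R_{>c})\le\log(2D/p)$ for every $c$.*

*Proof.* We may assume $c<K$. Under the original law, $x_{c+1}$ is independent of $R_{\le c}$. Given $R_{\le c+1}$ and the later $x_t$, the later outputs have probabilities $\operatorname{Tr}(\varrho E)$. Here $\varrho$ is the conditional memory state, and the measurement $\{E\}$ depends only on $x_{c+1},\dots,x_K$.

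Bound the probability of $y_{c+1}$ by $2\cdot\frac12$, and $\operatorname{Tr}(\varrho E)$ by $D\cdot\operatorname{Tr}(E)/D$. This shows that the law of $(R_{\le c},R_{>c})$ is at most $2D$ times a product of probability measures. After conditioning, the factor is $2D/p$. The claim follows because mutual information is at most the relative entropy to any product measure. ∎

### 2. A hierarchy of time scales

Fix $0<\eta<1$ and $k=2r+1\ge3$. Put $\kappa=\lceil2k/\eta\rceil$ and $a=\beta/2$. Discarding later rounds changes $\log K$ by less than $\log\kappa$, so assume $K=\kappa^J$. Divide $\{1,\dots,K\}$ repeatedly into $\kappa$ equal intervals. This gives a tree of depth $J$ whose leaves are single times. We identify an interval $\nu$ with its part of the record, and write $z_\nu$ for its order parameter.

The order parameter may be small on many intervals, so we condition on where this happens. The *pattern* $\tau$ is the set of nodes with $|z_\nu|\ge a$. Conditioning on a pattern of positive probability preserves symmetry. We write $I_\tau$ and $\Sigma_\tau$ for quantities computed under that conditional law.

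Call a leaf *bright* if every node containing it belongs to $\tau$. The maximal nodes outside $\tau$ partition the other leaves. Hence $|z(R)|$ is at most $a$ plus the fraction of bright leaves. By Eq. (6), the expected fraction is at least $a$.

Let $\mathbb P_0$ be the law of $(\tau,c)$, where $c$ is an independent uniform leaf. Let $\mathbb P_*$ be this law conditioned on $c$ being bright. Then $\mathbb P_*\le\mathbb P_0/a$.

**Lemma 7.** $\ \mathbb E_*\,I_\tau(R_{\le c}:R_{>c})\le\log(2D)+1/a$.

*Proof.* Fix $c$ and condition on its being bright, an event of probability $p_c$. All nodes containing $c$ then belong to $\tau$, and every other node lies on one side of the cut. Learning $\tau$ therefore amounts to learning one function of $R_{\le c}$ and one function of $R_{>c}$. By the chain rule, this cannot increase their mutual information on average. Lemma 6 bounds that average by $\log(2D/p_c)$. Now average over $c$ with weights proportional to $p_c$, using $p_c\log(1/p_c)\le1$ and $\sum_cp_c\ge aK$. ∎

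For a node $\mu$ with parent $\nu$, split time into five consecutive intervals $P,L,\mu,N,F$, where $L\cup\mu\cup N=\nu$. Define

$$
q_\tau(\mu)=I_\tau(PL:N\mid\mu)+I_\tau(L:NF\mid P)+I_\tau(NF:L\mid\mu)+I_\tau(N:PL\mid F). \tag{7}
$$

The last two terms are the time reversals of the first two.

**Lemma 8.** *For every leaf $c$, summing over the non-root nodes that contain it,*

$$
\sum_{\mu\ni c}q_\tau(\mu)\le4I_\tau(R_{\le c}:R_{>c}).
$$

*Proof.* Let $\mu^+$ and $\nu^+$ be the parts of $\mu$ and $\nu$ after $c$. The chain rule gives

$$
I_\tau(PL:N\mid\mu)\le I_\tau(R_{\le c}:N\mid\mu^+)=I_\tau(R_{\le c}:\nu^+)-I_\tau(R_{\le c}:\mu^+),
$$

$$
I_\tau(L:NF\mid P)\le I_\tau(PL:R_{>c})-I_\tau(P:R_{>c}).
$$

Here $PL$ is everything before $\mu$, and $P$ is everything before $\nu$. Both bounds telescope along the path to $c$, each to at most $I_\tau(R_{\le c}:R_{>c})$. Time reversal handles the other two terms. ∎

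Let $\nu$ have children $\mu_1,\dots,\mu_\kappa$. For $1\le o\le\kappa-2k$, define a tuple $X^o$ by taking every second child:

$$
X_i^o=\mu_{o+2i-1},\qquad1\le i\le k .
$$

**Lemma 9.** $\ \displaystyle k\sum_o\Sigma_\tau(X^o)\le(r+1)\sum_{j=1}^\kappa q_\tau(\mu_j)$.

*Proof.* Fix $o$ and $i\le r+1$, and write $B=X_i^o$. Let $\mu'$ be the child immediately after $X_{i+r}^o$, which is not in the tuple. Split time into consecutive intervals $P',B,A',\mu',F'$. Then $A_i$ lies in $A'$ and $C_i$ lies in $P'\cup F'$. Hence

$$
I_\tau(A_i:C_i\mid B)\le I_\tau(A':P'\mid B)+I_\tau(A':F'\mid P'B).
$$

The first summand is at most the first term of $q_\tau(B)$. By the chain rule, the second is at most the second term of $q_\tau(\mu')$.

For $i>r+1$, reverse time and exchange $A_i$ with $C_i$. This uses the third and fourth terms of Eq. (7). For fixed $i$, different offsets give different $B$ and different $\mu'$. Each term of each $q_\tau(\mu_j)$ is therefore used at most $r+1$ times. ∎

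### 3. The dimension bound

*Proof of Theorem 3(b).* Take $\Delta$ from Lemma 5. Given $\tau$, call an internal node $\nu$ containing a bright leaf *good* if:

1. $\mathbb E\big[\sum_{j}|z_{\mu_j}-z_\nu|^2\,\big|\,\tau\big]\le\Delta$, where the $\mu_j$ are its children;
2. each child contains at least a fraction $(1-\eta)/\kappa$ of the bright leaves of $\nu$.

We first show that, under $\mathbb P_*$, the expected number of ancestors of $c$ that are not good is bounded independently of $J$.

For a fixed record and a uniform leaf, the order parameters along the path from the root form a martingale in the unit ball. Its expected squared increments sum to at most one. Since $\mathbb P_*\le\mathbb P_0/a$, the expected number of ancestors violating condition 1 is at most $\kappa/(a\Delta)$.

Next, the relative entropy of $\mathbb P_*$ with respect to $\mathbb P_0$ is at most $\log(1/a)$. Under $\mathbb P_*$ and given $\tau$, the path to $c$ chooses each child in proportion to its number of bright leaves. By the chain rule, the relative entropies of these choices from the uniform choice have expected sum at most $\log(1/a)$. By Pinsker's inequality, a violation of condition 2 contributes at least $2\eta^2/\kappa^2$. The expected number of such violations is thus at most $\kappa^2\log(1/a)/(2\eta^2)$.

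At a good node, $|z_\nu|\ge a$ holds almost surely given $\tau$. Lemma 5, with $z_*=z_\nu$, gives $\Sigma_\tau(X^o)\ge(1-\eta)m\gamma_k$ for every $o$. Condition on $\tau$ and on $c\in\nu$. By condition 2 and Lemma 9, the mean of $q_\tau$ at the child containing $c$ is at least

$$
\frac{1-\eta}\kappa\cdot\frac k{r+1}\,(\kappa-2k)(1-\eta)m\gamma_k\ \ge\ (1-\eta)^3\frac k{r+1}\,m\gamma_k .
$$

Sum over the $J$ levels, using $q_\tau\ge0$ at the remaining nodes. Lemmas 7 and 8 give

$$
4\left(\log(2D)+\frac1a\right)\ge(J-O(1))\,(1-\eta)^3\frac k{r+1}\,m\gamma_k ,
$$

where the $O(1)$ term depends on neither $K$ nor the tracker. Since $J=\log K/\log\kappa$,

$$
\liminf_{K\to\infty}\frac{\log D}{\log K}\ge\frac{(1-\eta)^3m}4\cdot\frac k{r+1}\cdot\frac{\gamma_k}{\log\kappa}.
$$

Let $k\to\infty$. Then $k/(r+1)\to2$, and Lemma 4 gives $\liminf\gamma_k/\log\kappa\ge1/4$. Letting $\eta\to0$ yields the bound $m/8$. ∎

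## References

[1] K. Fujii and K. Nakajima, Harnessing disordered-ensemble quantum dynamics for machine learning, Phys. Rev. Applied **8**, 024030 (2017).

[2] J. Chen, H. I. Nurdin and N. Yamamoto, Temporal information processing on noisy quantum computers, Phys. Rev. Applied **14**, 024065 (2020).

[3] P. Mujal, R. Martínez-Peña, G. L. Giorgi, M. C. Soriano and R. Zambrini, Time-series quantum reservoir computing with weak and projective measurements, npj Quantum Inf. **9**, 16 (2023).

[4] T. Yasuda et al., Quantum reservoir computing with repeated measurements on superconducting devices, arXiv:2310.06706.

[5] F. Hu et al., Overcoming the coherence time barrier in quantum machine learning on temporal data, Nat. Commun. **15**, 7491 (2024).

[6] O. Morguí-Sancho, G. Manzano, G. L. Giorgi and R. Zambrini, General theory of monitored quantum reservoir computing, arXiv:2607.14311.

[7] E. F. Galvão and L. Hardy, Substituting a qubit for an arbitrarily large number of classical bits, Phys. Rev. Lett. **90**, 087902 (2003).

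[8] K. K. Ng, H. J. Li, M. Gu and J. Thompson, Single-shot online sequence classification with unbounded quantum memory advantage, arXiv:2608.23669.

[9] A. Montina, Exponential complexity and ontological theories of quantum mechanics, Phys. Rev. A **77**, 022104 (2008).

[10] S. D. Bartlett, T. Rudolph, R. W. Spekkens and P. S. Turner, Degradation of a quantum reference frame, New J. Phys. **8**, 58 (2006).

[11] J.-C. Boileau, L. Sheridan, M. Laforest and S. D. Bartlett, Quantum reference frames and the classification of rotationally-invariant maps, arXiv:0709.0142.

[12] I. Marvian and R. W. Spekkens, A no-broadcasting theorem for quantum asymmetry and coherence and a trade-off relation for approximate broadcasting, arXiv:1812.08766.

[13] M. Lostaglio and M. P. Müller, Coherence and asymmetry cannot be broadcast, arXiv:1812.08214.

[14] Y. Yang and R. Renner, Ultimate limit on time signal generation, arXiv:2004.07857.

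[15] D. Gilboa, S. Jain and J. R. McClean, Consumable data via quantum communication, arXiv:2409.08495.

[16] N. Voronova, Four ways to stream: exponential separations from random order and quantum memory, arXiv:2610.06727.

[17] E. A. Carlen, E. H. Lieb and M. Loss, A sharp analog of Young's inequality on $S^N$ and related entropy inequalities, J. Geom. Anal. **14**, 487 (2004).

[18] E. A. Carlen and D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities, Geom. Funct. Anal. **19**, 373 (2009).

[19] M. Field, Generating sets for compact semisimple Lie groups, Proc. Amer. Math. Soc. **127**, 3361 (1999).

[20] N. D. Mermin and H. Wagner, Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models, Phys. Rev. Lett. **17**, 1133 (1966).

[21] E. M. Bronshtein and L. D. Ivanov, The approximation of convex sets by polyhedra, Siberian Math. J. **16**, 852 (1975).

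[22] P. P. Varjú, Random walks in compact groups, Doc. Math. **18**, 1137 (2013); arXiv:1209.1745.

[23] E. C. Posner, Random coding strategies for minimum entropy, IEEE Trans. Inf. Theory **21**, 388 (1975).
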